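\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dig}{\mathrm{Dig}}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\begin{document}

\title{Online Apportionment with Ex-ante Proportionality and\\ Optimal Deviation for Three or More Parties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When seats are apportioned repeatedly, each party would like to receive its exact share in expectation and never to drift far from its cumulative share. Cembrano, Correa, Griesbach, and Verdugo showed that the best deviation a deterministic online method can guarantee to $n$ parties is $(n-1)/2$. They obtained exact expectations together with bounded deviation for $n\le 3$, and asked whether exact expectations are compatible with the optimal deviation for $n\ge 4$.

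We show that they are. For every $n\ge 3$ there is a randomized online method that is ex-ante proportional on every fixed vote sequence and keeps every party strictly within $(n-1)/2$ seats of its cumulative share, in every realization and at all times. It also keeps every coalition of $k$ parties, $0<k<n$, strictly within $k(n-k)/2$ seats. None of these constants can be lowered, even without the ex-ante requirement. The method may use the whole history and is obtained as a limit of explicit polynomial-time methods. These are exactly ex-ante proportional and have deviation at most $(n-1)/2+\eps$, or at most $(n-1)/2$ if a common denominator of the votes is known. Using a recent theorem of Lei on edge orientation, we further show that the limit method can be chosen so that, on every fixed vote sequence, its deviation over the first $T$ steps is $O((\log nT)^{1/3})$ with high probability.
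\end{abstract}

\section{Introduction}

An apportionment method turns fractional entitlements into whole numbers of seats \citep{BY}. Any single rounding favors some parties over others, and there are two classic remedies. The first is a lottery that gives each party its entitlement in expectation \citep{Grimmett}. The second is available when the decision recurs, as it does for elections or recruitment rounds: a party that was rounded down can be compensated later. The first remedy treats parties fairly before the outcome is known, while the second limits how unfair the outcome can be.

\citet{CCGV} introduced a model in which both can be studied. In each step, $n$ parties receive fractional entitlements, called votes, with an integer total. A method has to round each of them up or down, preserving the total and without knowing future votes. It is \emph{$\alpha$-proportional} if the cumulative seats and votes of a party never differ by more than $\alpha$, and \emph{ex-ante proportional} if in each step the expected seats of each party equal its votes. Their main theorem says that a greedy method is $\frac{n-1}{2}$-proportional, with strict inequality if $n=3$, and that no smaller constant is possible. Their second theorem says that, for $n\le3$, deviations below one seat can be combined with ex-ante proportionality.

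The two goals pull in different directions. Suppose that two parties tie for one seat in every step. Independent lotteries are ex-ante proportional, but with positive probability one party wins the first $T$ seats and ends $T/2$ seats above its share. The greedy method prevents this, but it is biased: if the first election ends $51$ to $49$, the second party has no chance of getting the seat. A method with both properties is sometimes forced to give a seat to a particular party, and it must cancel the resulting bias exactly through its choices in other realizations. The first open question of \citet{CCGV} is whether this can be done for $n\ge 4$ without exceeding the deterministic bound $(n-1)/2$.

\subsection{Our Contribution}

We answer this question affirmatively. Our main theorem contains the bounds of the main theorem of \citet{CCGV} for all $n\ge3$, and its case $n=3$ gives the existence statement of their second theorem.

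\paragraph{Ex-ante proportionality with optimal deviation.}
In Section~\ref{sec:main} we prove that, for every $n\ge 3$, some randomized online method is ex-ante proportional and strictly $\frac{n-1}{2}$-proportional (Theorem~\ref{thm:main}). The same method keeps the deviation of each coalition of $k$ parties below $k(n-k)/2$, which is optimal for each $k\in\{1,\dots,n-1\}$. Expectations refer to vote sequences fixed in advance, whereas the deviation bounds also hold if the votes react to earlier allocations. The statement is false for $n=2$.

The method may use the whole history, and for arbitrary real votes its existence rests on a compactness argument. If we allow deviation $(n-1)/2+\eps$, or if the votes have a known common denominator and we do not insist on strictness, then an explicit polynomial-time method suffices (Proposition~\ref{prop:explicit}).

The proof rounds the votes one digit at a time in base three. For each digit we maintain three flows with values in $\{-1,0,1\}$ on the complete graph of parties, which take three different values on every edge, and we follow one of them chosen at random. Such flows can be started precisely when the complete graph has a nowhere-zero $3$-flow. For $n\ge3$ the only exception is $n=4$, where we use the six directed Hamiltonian cycles instead.

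\paragraph{Oblivious adversaries.}
In Section~\ref{sec:oblivious} we show that, for $n\ge3$, these guarantees are compatible with a much smaller typical deviation. One method has all the above properties and, on every fixed vote sequence, has deviation $O((\log (nT/\delta))^{1/3})$ during the first $T$ steps with probability at least $1-\delta$ (Theorem~\ref{thm:oblivious}). The cube-root rate comes from a theorem of \citet{Lei}, which we use as a black box. What we add is a way to leave that algorithm when it goes astray, without introducing bias and without exceeding $(n-1)/2$.

\paragraph{Consequences in online dependent rounding.}
In Section~\ref{sec:rounding} we derive an unbiased online rounding scheme for vectors in $\RR^n$, $n\ge2$, with cumulative error below $n/2$. It gives a cost guarantee under resource augmentation for the multi-stage covering problem of \citet{CCGV} with any number $n\ge2$ of resources. Their cost guarantee is for three resources.

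\subsection{Further Related Work}

Online apportionment is a close relative of the carpool problem of \citet{FW}, for which \citet{CNPTW} proved that the greedy algorithm is optimal, with deviation $(n-1)/2$. \citet{AANRSW} reduced carpooling, up to a constant factor, to orienting the edges of a graph online. They studied \emph{local} greedy rules, which keep a separate account for each pair of participants; our flows are a variant of these accounts. They also gave a lower bound of order $(\log T)^{1/3}$ for $T$ edges chosen by an oblivious adversary. \citet{BPSS} showed that greedy orientation has imbalance $O(\min\{T^{1/3},n\})$. Against an oblivious adversary, the bound $O(\sqrt{\log T})$ follows from \citet{KRR} and from \citet{AdenAli}, who also couples three processes, though for a different purpose. \citet{Lei} improved it to $O((\log T)^{1/3})$. In edge orientation a global random sign makes any algorithm unbiased, but general votes have no such symmetry.

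Rounding one binary digit at a time goes back to \citet{BS} and \citet{LSV}, and it also underlies the reduction of \citet{AANRSW}. \citet{Doerr} and \citet{DFKO} used it to generate unbiased roundings offline. We take this outer scheme from these works. Our contribution is the procedure for a single ternary digit, which is what yields the exact constant for all $n\ge3$.

If all votes are known in advance, ex-ante proportionality is compatible with deviations below one seat for any $n$ \citep{GPP,CCGV}. For a single sequence of numbers revealed online, \citet{NSW} obtain the same two properties together with negative correlation.

\section{Instances, Axioms, and Online Methods}\label{sec:prelims}

We write $\NN=\{1,2,\dots\}$, $[n]=\{1,\dots,n\}$, and $x(S)=\sum_{i\in S}x_i$. A \emph{coalition} is a nonempty proper subset of the set $[n]$ of parties. A \emph{vote vector} is a vector $v\in[0,1)^n$ whose entries have an integer sum. Integer parts of entitlements are handed out directly and play no role, and for convenience we allow $v=0$. An allocation $a\in\{0,1\}^n$ is \emph{feasible} for $v$ if $a([n])=v([n])$ and $a_i=0$ whenever $v_i=0$. An \emph{instance} is a sequence $(v^t)_{t\in\NN}$ of vote vectors. Given feasible allocations $(a^t)_{t\in\NN}$, we set
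\[
V^t=\sum_{\ell\le t}v^\ell,\qquad A^t=\sum_{\ell\le t}a^\ell,\qquad s^t=A^t-V^t,
\]
and call $s^t$ the \emph{surplus}. Note that $s^t([n])=0$.

A \emph{(randomized online) method} draws a feasible $a^t$ from a distribution determined by $v^1,\dots,v^t$ and $a^1,\dots,a^{t-1}$. Equivalently, it assigns to each finite vote sequence $h=(v^1,\dots,v^t)$ a law $P_h$ on the finite set of feasible sequences $(a^1,\dots,a^t)$, and these laws are \emph{consistent}: under $P_h$, the first $t-1$ allocations have law $P_{(v^1,\dots,v^{t-1})}$.

A method is \emph{ex-ante proportional} if $\EE[a^t]=v^t$ for every instance and every $t$, or equivalently if always $\EE[s^t]=0$. A property holds \emph{ex post} if, for every $h$, it holds for all outcomes of positive probability under $P_h$. Such a property also holds when votes are chosen adaptively, because the realized allocations have positive probability for the realized votes. Moreover, fixing the random draws in advance exhibits the method as a lottery over deterministic online methods that all have the property. A method is \emph{$\alpha$-proportional} if $\|s^t\|_\infty\le\alpha$ for all $t$ ex post, and \emph{strictly} so if the inequality is strict. Strict $1$-proportionality is the axiom called \emph{global quota}.

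\citet{CCGV} write the decision in step $t$, for a given instance, as a function of $(V^{t-1},A^{t-1},v^t)$. Our methods can be put in this form by drawing $a^t$ from its conditional law given $A^{t-1}$ alone. By induction this preserves the law of each pair $(A^{t-1},a^t)$, and hence all guarantees of Theorem~\ref{thm:main}. The resulting probabilities are computed from $v^1,\dots,v^t$; we do not claim that $V^{t-1}$ and $v^t$ determine them.

\section{Ex-ante Proportional Methods and Optimal Deviation}\label{sec:main}

This section is devoted to our main result.

\begin{theorem}\label{thm:main}
Let $n\ge3$. There is an ex-ante proportional method such that, ex post,
\[
|s^t(S)|<\frac{|S|\,(n-|S|)}{2}\qquad\text{for every $t\in\NN$ and every coalition $S$.}
\]
In particular, this method is strictly $\frac{n-1}{2}$-proportional. Conversely, for every method, every $k\in[n-1]$, and every $\eps>0$, there is an instance on which, with positive probability, some coalition of size $k$ reaches a surplus larger than $k(n-k)/2-\eps$.
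\end{theorem}

The assumption $n\ge3$ is needed. For $n=2$ and $v^1=(\eps,1-\eps)$, an ex-ante proportional method gives party~$1$ a surplus of $1-\eps$ with positive probability. Adding a party without votes shows that deviation $1$ is achievable for $n=2$. This settles all values of $n\ge2$.

\begin{corollary}
For $n\ge2$, an ex-ante proportional and $\alpha$-proportional method exists if and only if $\alpha\ge\max\{1,(n-1)/2\}$.
\end{corollary}

We prove Theorem~\ref{thm:main} by first treating votes that are multiples of $1/3$, then general votes with an additive loss of $\eps$, and finally letting $\eps$ tend to zero.

\paragraph{Ternary instances.}
A vote vector or instance is \emph{ternary} if all its entries lie in $\{0,\frac13,\frac23\}$. We call a method for ternary instances \emph{safe} if it is ex-ante proportional and, ex post,
\begin{equation}\label{eq:safe}
3\,|s^t(S)|\le |S|\,(n-|S|)\qquad\text{for every $t$ and every coalition $S$.}
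\end{equation}

A \emph{flow} is an array $f=(f_{ij})_{i,j\in[n]}$ with $f_{ij}=-f_{ji}\in\{-1,0,1\}$. Its \emph{divergence} $\dv f\in\ZZ^n$ is given by $(\dv f)_i=\sum_j f_{ij}$ and need not vanish. Terms inside a coalition cancel, so
\begin{equation}\label{eq:cut}
|(\dv f)(S)|=\Big|\sum_{i\in S,\,j\notin S}f_{ij}\Big|\le|S|\,(n-|S|).
\end{equation}
A list of flows is \emph{balanced} if, on each edge of the complete graph $K_n$, the values $-1,0,1$ occur equally often. The flows in a balanced list sum to zero. We write $\oplus$ and $\ominus$ for entrywise addition and subtraction modulo $3$, with representatives $\{-1,0,1\}$.

For $n\ne4$, a list is \emph{admissible} if it is balanced and consists of three flows. For $n=4$, let $D$ be the set of the six unit flows around directed Hamiltonian cycles of $K_4$. A list is then \emph{admissible} if it consists of the six flows $g\oplus c$, $g\in D$, in any order, for some flow $c$. Each edge of $K_4$ is traversed by two members of $D$ in each direction, so these lists are balanced too. In both cases, admissibility is preserved by relabeling the parties, by negating all flows, and by adding the same flow to all members modulo $3$.

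The next two lemmas say that admissible lists can be started and maintained.

\begin{lemma}\label{lem:start}
For every $n\ge3$ there is an admissible list whose flows all have divergence zero.
\end{lemma}

\begin{lemma}\label{lem:update}
Let $n\ge3$, let $(f^r)_r$ be an admissible list, and let $w$ be a ternary vote vector. There are an admissible list $(\tilde f^r)_r$ and allocations $a^{(r)}$ feasible for $w$ such that
\[
\dv\tilde f^r-\dv f^r=3\,(a^{(r)}-w)\qquad\text{for every }r.
\]
\end{lemma}

For $n\neq4$, Lemma~\ref{lem:start} is a form of the classical fact that $K_n$ has a nowhere-zero $3$-flow; the equivalence of the two forms goes back to \citet{Tutte}. Appendix~\ref{app:start} gives a direct construction. Lemma~\ref{lem:update} is the core of the argument and is proved in Appendix~\ref{app:update}. The parties with positive votes split into pairs and triples with integer totals. For a pair, we shift the value on its edge modulo $3$ in all flows. For a triple, there are three natural shifts on its triangle, and each flow rules out at most one of them. With three flows, either one shift suits them all, or balance determines the values on the triangle and an explicit update is available. With six flows, we exhibit a translate of $D$ that can be reached by permitted shifts.

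\begin{lemma}\label{lem:safe}
For every $n\ge3$ there is a safe method. It is a uniform lottery over three deterministic methods if $n\ne4$, and over six if $n=4$.
\end{lemma}

\begin{proof}
Start from the list of Lemma~\ref{lem:start} and update it by Lemma~\ref{lem:update} in each step. Draw an index $r$ uniformly, once, and always output $a^{(r)}$. Then $3s^t$ is the divergence of the current $r$th flow. Thus \eqref{eq:cut} gives \eqref{eq:safe}, and balance gives $\EE[s^t]=0$.
\end{proof}

\paragraph{The digit method.}
Let $\beta\in\{2,3\}$ and $\eps\in(0,1]$, and let $B$ be a method for instances whose votes are multiples of $1/\beta$. Only $\beta=3$ is needed in this section. The method $\Dig_{\beta,\eps}(B)$ runs independent copies $B_1,B_2,\dots$ of $B$. In step $t$ it sets $k_t=\lceil\log_\beta(2t^2/\eps)\rceil$ and does the following.
\begin{enumerate}[label=(\roman*)]
\item Round $\beta^{k_t}v^t$ to an integer vector $x^{t,k_t}$ by systematic sampling \citep{Grimmett}. That is, draw a fresh uniform $\lambda_t\in[0,1)$, let $y_i=\beta^{k_t}\sum_{j\le i}v^t_j$, and set $x^{t,k_t}_i=\lfloor y_i+\lambda_t\rfloor-\lfloor y_{i-1}+\lambda_t\rfloor$. This rounds each entry up or down, preserves the total, and is unbiased.
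\item For $k=k_t,\dots,1$, pass the vote vector $w^{t,k}=x^{t,k}/\beta-\lfloor x^{t,k}/\beta\rfloor$ to $B_k$, receive an allocation $a^{t,k}$, and set $x^{t,k-1}=\lfloor x^{t,k}/\beta\rfloor+a^{t,k}$. Copies with $k>k_t$ receive the zero vector.
\item Output $a^t=x^{t,0}$.
\end{enumerate}
Let $s^{t,k}$ be the surplus of $B_k$ after step $t$. Let $\calF_k$ be the $\sigma$-field generated by all the $\lambda_t$ and the randomness of $B_{k+1},B_{k+2},\dots$.

\begin{lemma}\label{lem:digits}
On every instance, $\Dig_{\beta,\eps}(B)$ outputs feasible allocations, and
\begin{equation}\label{eq:digits}
s^t=\sum_{k\ge1}\beta^{1-k}s^{t,k}+\eta^t,\qquad\text{where }\ \EE[\eta^t]=0\ \text{ and }\ \|\eta^t\|_\infty<\eps.
\end{equation}
Conditionally on $\calF_k$, the copy $B_k$ behaves as $B$ on a fixed instance.
\end{lemma}

\begin{lemma}\label{lem:eps}
If $B$ is safe, then $\Dig_{3,\eps}(B)$ is ex-ante proportional. Moreover, for every instance, step $t$, and coalition $S$, and with $\kappa=|S|(n-|S|)$,
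\begin{enumerate}[label=\normalfont(\alph*)]
\item $|s^t(S)|<\kappa/2+\eps|S|$ ex post, and
\item $\PP[\,|s^t(S)|\ge \kappa/2\,]\le2^{1-L}$ for every $L\in\NN$ with $n\eps<3^{-L}$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:digits}. The constant in (a) comes from $\sum_{k\ge1}3^{-k}=1/2$. For (b), a surplus of $\kappa/2$ requires each of the first $L$ copies to be at its extreme value, and an unbiased copy is there with probability at most $1/2$.

The choice of base matters. For odd $n$ one could also work in base two, using the local greedy rule of \citet{AANRSW} with a random sign. For even $n$, however, half-integral votes can force a deviation of $n/4$ \citep{AANRSW}, so the bounds for the binary digits add up to $n/2$.

The digit method is already sufficient for computational purposes.

\begin{proposition}\label{prop:explicit}
For $n\ge3$ and $\eps\in(0,1]$, there is an ex-ante proportional and strictly $(\frac{n-1}{2}+\eps)$-proportional method that uses $O(n^2\log(2t/\eps))$ arithmetic operations and random draws in step $t$. If all votes are multiples of $1/q$ for a known $q\in\NN$, the choice $\eps=1/(2q)$ makes it $\frac{n-1}{2}$-proportional.
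\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:eps} to the method of Lemma~\ref{lem:safe}. Step $t$ involves $k_t$ copies, and the constructions in Lemmas~\ref{lem:start} and~\ref{lem:update} take $O(n^2)$ operations per copy. For the last claim, both $s^t_i$ and $(n-1)/2$ are multiples of $1/(2q)$.
\end{proof}

\paragraph{Passing to the limit.}
The following consequence of Tychonoff's theorem is proved in Appendix~\ref{app:limit}.

\begin{lemma}\label{lem:limit}
For every sequence $(M_j)_{j\in\NN}$ of methods for $n$ parties there is a method $M$ such that, for each finite vote sequence $h$, the law $P_h$ of $M$ is the limit of a subsequence of the corresponding laws of the $M_j$.
\end{lemma}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:main}]
Let $B$ be any safe method, and apply Lemma~\ref{lem:limit} to $M_j=\Dig_{3,1/j}(B)$. Fix $h=(v^1,\dots,v^t)$. There are finitely many outcomes for $h$, so expectations and probabilities are continuous in $P_h$. By Lemma~\ref{lem:eps}, $\EE[a^t]=v^t$ under every $M_j$, and hence under $M$. By part (b) of that lemma, for each coalition $S$ the probability of $|s^t(S)|\ge|S|(n-|S|)/2$ under $M_j$ tends to zero. It is therefore zero under $M$.
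\end{proof}

\paragraph{Tightness.}
For deterministic methods and $k=1$, the second part of Theorem~\ref{thm:main} is the lower bound of \citet{CCGV}, and the quantities $k(n-k)/2$ are implicit in their analysis of the greedy method. Appendix~\ref{app:lower} gives a short proof for all $k$ and all randomized methods. It combines their two-party \emph{splitter} elections with the quadratic potential of \citet{AANRSW}.

\section{Oblivious Adversaries and Typical Deviations}\label{sec:oblivious}

The lower bound in Theorem~\ref{thm:main} concerns outcomes that may have very small probability. \citet{CCGV} also asked what can be achieved when the adversary does not see the random choices of the method. We show that small typical deviations can be added to Theorem~\ref{thm:main} without giving up anything.

\begin{theorem}\label{thm:oblivious}
There is an absolute constant $C$ such that, for every $n\ge3$, some method has all the properties in the first part of Theorem~\ref{thm:main} and satisfies
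\[
\PP\Big[\max_{t\le T}\|s^t\|_\infty>C\big(\ln(nT/\delta)\big)^{1/3}\Big]\le\delta
\]
for every instance fixed in advance, every $T\in\NN$, and every $\delta\in(0,1)$. The method does not depend on $T$ or $\delta$.
\end{theorem}

In \emph{online edge orientation}, edges on the vertex set $[n]$ arrive one by one, possibly with repetitions, and each must be oriented on arrival. The \emph{imbalance} of a vertex is its indegree minus its outdegree. Up to a factor of two, this is apportionment with ties between two parties. The lower bound of \citet{AANRSW}, in which $n$ grows with $T$, therefore shows that the exponent $1/3$ in Theorem~\ref{thm:oblivious} cannot be lowered. Our proof uses the following upper bound.

\begin{theorem}[{\citealp[Theorem~1.2]{Lei}}]\label{thm:lei}
For every $n\ge2$ there is a randomized online orientation algorithm, independent of the number of edges, with the following property. For every fixed sequence of $N\ge1$ edges and every $c\ge0$, with probability at least $1-e^{-c}$ all imbalances are at all times smaller in absolute value than $\max\{300,\,40(c+\ln(12N))^{1/3}\}$.
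\end{theorem}

\paragraph{Switching to flows.}
On a ternary instance, we use Theorem~\ref{thm:lei} to produce three runs whose allocations average to the votes in every step and whose surpluses are small with high probability. If one of the surpluses is about to exceed a small constant times $n$, we move all three runs to the method of Lemma~\ref{lem:update}. This requires a balanced list that represents the surpluses already accumulated. Starting a new list at zero would add these surpluses to the final bound. The following lemma provides the list.

\begin{lemma}\label{lem:route}
Let $m\in\NN$ and $n\ge140m$. Let $d^1,d^2,d^3\in\ZZ^n$ satisfy $d^1+d^2+d^3=0$, and let $d^r([n])=0$ and $\|d^r\|_\infty\le m$ for each $r$. Then there is a balanced list of three flows with divergences $d^1,d^2,d^3$.
\end{lemma}

The proof, in Appendix~\ref{app:route}, cuts most of $K_n$ into short cycles. Each cycle can either stay neutral or carry one unit of the required divergence, and the units are routed greedily. Theorem~\ref{thm:oblivious} is then proved in Appendix~\ref{app:oblivious}.

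\section{Consequences in Online Dependent Rounding}\label{sec:rounding}

Theorem~\ref{thm:main} extends to vectors whose totals are not integers.

\begin{corollary}\label{cor:rounding}
Let $n\ge2$. Any fixed sequence $x^1,x^2,\ldots\in\RR^n$ can be rounded online to integer vectors $Y^1,Y^2,\dots$ so that, for every $t$, each entry of $x^t$ and the total $x^t([n])$ are rounded up or down, $\EE[Y^t]=x^t$, and ex post $\|\sum_{\ell\le t}(Y^\ell-x^\ell)\|_\infty<n/2$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the fractional parts of $x^t$ together with an extra party whose vote is $\lceil x^t([n])\rceil-x^t([n])$, and add back the integer parts.
\end{proof}

\paragraph{Multi-stage covering.}
The covering problem of \citet{CCGV} has a $d$-uniform hypergraph and $n$ resources. A solution places $y(u,i,t)\ge0$ units of resource $i$ on vertex $u$ in stage $t$. Vertex $u$ may take at most $C(u,t)$ units in stage $t$, and by the end of stage $t$ every hyperedge must hold at least $D(i,t)$ units of resource $i$. A fixed fractional solution $y^\star$ is revealed stage by stage and has to be rounded online.

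Let $n\ge2$, let $D_{\min}$ be the smallest positive demand, and put $\alpha=1+dn/(2D_{\min})$. Apply Corollary~\ref{cor:rounding} at each vertex $u$ to the vectors $\alpha y^\star(u,\cdot,t)$. If $D(i,t)>0$, every hyperedge holds more than $\alpha D(i,t)-dn/2\ge D(i,t)$ units, so all demands are met ex post. Vertex $u$ takes at most $\lceil\alpha C(u,t)\rceil$ units in stage $t$. For any linear cost function, the expected cost is $\alpha$ times that of $y^\star$.

\section{Concluding Remarks}

With three or more parties, requiring exact expectations does not increase the worst-case deviation of online apportionment, for single parties or for coalitions. With two parties it raises the deviation from $1/2$ to $1$.

Two questions about implementation remain. For votes without a known common denominator, we reach the exact constant only through a limit, and it would be good to have a finite procedure. Our methods also keep more state than the cumulative votes and seats. We do not know whether, for $n\ge4$, the same guarantees can be met by a rule that sees only these totals and the current votes.

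\appendix
\section*{Appendix}

\section{Proofs Deferred from Section~\ref{sec:main}}

Throughout the appendix we use the vectors
\[
\tau_1=(1,0,-1),\qquad\tau_2=(-1,1,0),\qquad\tau_3=(0,-1,1),
\]
with indices taken modulo $3$. They sum to zero, and $R=\{\pm\tau_1,\pm\tau_2,\pm\tau_3\}$ is the set of all permutations of $(1,0,-1)$. A balanced list of three flows is thus the same as a \emph{labeling} $F_{ij}=-F_{ji}\in R$ of the edges of $K_n$, via $F_{ij}=(f^1_{ij},f^2_{ij},f^3_{ij})$. The three divergences at $i$ are the coordinates of $\sum_{j\ne i}F_{ij}$, which we call the divergence of $F$ at $i$. To \emph{send $\rho\in R$} along a directed path or cycle means to set $F_{ij}=\rho$ on each of its arcs $(i,j)$.

\subsection{Proof of Lemma~\ref{lem:start}}\label{app:start}

For $n=4$ take the list $D$. For all $n\in\NN\setminus\{2,4\}$ we construct a labeling with divergence zero, by induction in steps of two.

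For $n=1$ there is nothing to label. For $n=6$, call the parties $1,2,3,1',2',3'$. Send $\tau_1$ around each of the triangles $123$ and $1'2'3'$, and set $F_{ij'}=\tau_{i+j}$ for $i,j\in[3]$. The divergence vanishes because $\tau_1+\tau_2+\tau_3=0$.

Given a labeling of $K_n$, add two parties $x$ and $y$. The new edges form $n+1\ge2$ edge-disjoint paths from $x$ to $y$, namely the direct edge and one path through each old party. Choose $n+1$ elements of $R$ with sum zero, using pairs $\tau_1,-\tau_1$ and, if $n+1$ is odd, one triple $\tau_1,\tau_2,\tau_3$. Sending one of them along each path keeps all divergences zero.\qed

\subsection{Proof of Lemma~\ref{lem:update}}\label{app:update}

Suppose that $w$ has $n_1$ entries $1/3$ and $n_2$ entries $2/3$. Its total is an integer, so $n_1\equiv n_2\pmod3$. Its support therefore splits into pairs with votes $(\frac13,\frac23)$ and triples with three equal votes. These groups are disjoint and have integer totals, so we can treat them one after another. We may thus assume that the support of $w$ is a single group.

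\paragraph{Pairs.}
Let $w_i=1/3$ and $w_j=2/3$. In every flow replace $f_{ij}$ by $f_{ij}\ominus1$, and adjust $f_{ji}$ accordingly. The list stays admissible. The integer $f_{ij}$ changes by $-1$ or $2$, so the divergence on $(i,j)$ changes by $(-1,1)$ or $(2,-2)$. This equals $3(a-w)$, where $a$ gives the seat to $j$ or to $i$, respectively.

\paragraph{Triples with votes $2/3$.}
Let $\chi$ be the indicator vector of the triple. Apply the case of votes $1/3$, proved below, to the list $(-f^r)_r$ and the vote vector $\chi-w$. Then negate the resulting flows and replace each resulting allocation $a$ by $\chi-a$. This works because $-3(a-(\chi-w))=3((\chi-a)-w)$.

\paragraph{Triples with votes $1/3$.}
Relabel so that the triple is $\{1,2,3\}$. We only change a flow $f$ on this triangle, where it is described by its \emph{point} $p(f)=(x,y,z)=(f_{12},f_{23},f_{31})$. The triangle contributes $(x-z,\,y-x,\,z-y)$ to the divergence at $(1,2,3)$. We need this vector to change by a permutation of $(2,-1,-1)$, and the party with change $2$ then receives the seat.

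For $i\in[3]$, \emph{move $i$} replaces $p$ by $p\oplus\tau_i$. Under move~$1$, the value $x$ changes by $-2$ if $x=1$ and by $1$ otherwise, while $z$ changes by $2$ if $z=-1$ and by $-1$ otherwise. The divergence thus changes as follows:
\[
\begin{array}{c|cc}
 & z\ne-1 & z=-1\\\hline
x\ne1 & (2,-1,-1) & (-1,-1,2)\\
x=1 & (-1,2,-1) & (-4,2,2)
\end{array}
\]
By cyclic symmetry, every move gives a change of the required form, except for the following \emph{blocked} moves:
\begin{equation}\label{eq:blocked}
\begin{aligned}
\text{move 1:}\quad&(1,y,-1)\mapsto(-1,y,1),\\
\text{move 2:}\quad&(-1,1,z)\mapsto(1,-1,z),\\
\text{move 3:}\quad&(x,-1,1)\mapsto(x,1,-1).
\end{aligned}
\end{equation}
The three patterns on the left exclude one another, so at most one move is blocked at any point. It remains to choose an unblocked move for each flow so that the new list is admissible.

\paragraph{Case 1: $n\ne4$.}
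If some move is blocked for none of the three flows, apply it to all of them. This adds the same flow to each member modulo $3$, so the list stays admissible.

Otherwise the three points are $(1,y,-1)$, $(-1,1,z)$, and $(x,-1,1)$ for some $x,y,z$. Balance forces $x=y=z=0$, so the points are $\tau_1,\tau_2,\tau_3$, and only move $i$ is blocked at $\tau_i$. Apply move $i+1$ to the flow with point $\tau_i$. Its new point is $\tau_i\oplus\tau_{i+1}=-\tau_{i+2}$. The new points are $-\tau_1,-\tau_2,-\tau_3$, which take all three values in each coordinate. Hence the list is again balanced.

\paragraph{Case 2: $n=4$.}
The points of the six flows in $D$ form the set
\[
Q=\{\pm(1,1,0),\ \pm(0,1,1),\ \pm(1,0,1)\},
\]
and the points of the current list form a translate $Q\oplus u$. Call a set $\{p,\ p\oplus(1,1,1),\ p\ominus(1,1,1)\}$ a \emph{line}. The $27$ points are partitioned into nine lines, one of which is $\{\tau_1,\tau_2,\tau_3\}$. The function $\sigma(x,y,z)=x\oplus y\oplus z$ is constant on each line and takes each value on three lines. The set $Q$ consists of one point from each of the six lines with $\sigma\ne0$. Consequently, $Q\oplus u$ consists of one point from each of the six lines with $\sigma\ne\sigma(u)$.

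In particular, $Q\oplus u$ contains at most one of $\tau_1,\tau_2,\tau_3$. Relabeling the parties $1,2,3$ cyclically permutes these three points cyclically, so we may assume that
\begin{equation}\label{eq:notau}
\tau_3\notin Q\oplus u.
\end{equation}
Set $u'=\sigma(u)\cdot(-1,1,1)$, so that $\sigma(u')=\sigma(u)$. The three moves take a point $p$ to the three points of the line through $p\oplus\tau_1$, and adding $\tau_1$ permutes the lines with any given value of $\sigma$. Therefore each $p\in Q\oplus u$ has exactly one move that ends in $Q\oplus u'$, and these moves define a bijection from $Q\oplus u$ to $Q\oplus u'$. We apply these moves.

We first check that none of them is blocked. If $\sigma(u)=0$, then $Q\oplus u'=Q$. If $\sigma(u)=1$, then
\[
Q\oplus u'=\{(0,-1,1),\ (-1,-1,-1),\ (0,1,-1),\ (1,0,1),\ (-1,0,0),\ (1,1,0)\},
\]
and if $\sigma(u)=-1$, then $Q\oplus u'$ is the negative of this set. By \eqref{eq:blocked}, a blocked move ends in a point that has both an entry $1$ and an entry $-1$. The only such points in these three sets are $(0,-1,1)$ and $(0,1,-1)$. The first matches none of the right-hand sides in \eqref{eq:blocked}. The second matches only the last one, and that move starts at $(0,-1,1)=\tau_3$, which \eqref{eq:notau} excludes.

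We now check that the new list $(\tilde f^r)_r$ is admissible. Since the members of $D$ have divergence zero, all $f^r$ have the same divergence modulo $3$. Each move changes the divergence by $(-1,-1,-1,0)$ modulo $3$, so all $\tilde f^r$ also have the same divergence modulo $3$. Let $g^r\in D$ be the flow with $p(\tilde f^r)=p(g^r)\oplus u'$; the map $r\mapsto g^r$ is a bijection onto $D$. The flows $\tilde f^r\ominus g^r$ all have the point $u'$ and the same divergence modulo $3$. These data determine a flow on $K_4$, because for $i\in[3]$ the value on the edge $\{i,4\}$ can be recovered from the divergence at $i$. Hence $\tilde f^r\ominus g^r$ is one flow $c'$ for all $r$, and the new list consists of the flows $g\oplus c'$ with $g\in D$.\qed

\subsection{Proofs of Lemmas~\ref{lem:digits} and~\ref{lem:eps}}\label{app:digits}

\begin{proof}[Proof of Lemma~\ref{lem:digits}]
Let $H=v^t([n])$. We claim that $x^{t,k}$ is an integer vector with entries in $[0,\beta^k]$ and total $\beta^kH$ that vanishes wherever $v^t$ does. This holds for $k=k_t$. If it holds for some $k\ge1$, then $x^{t,k}/\beta$ has an integer total, so $w^{t,k}$ is a valid input for $B_k$. Since $a^{t,k}$ is feasible, $x^{t,k-1}$ rounds each entry of $x^{t,k}/\beta$ up or down and has the same total. This proves the claim for $k-1$. For $k=0$ the claim says that $a^t$ is feasible.

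For $1\le k\le k_t$ we have $\beta^{1-k}x^{t,k-1}-\beta^{-k}x^{t,k}=\beta^{1-k}(a^{t,k}-w^{t,k})$. Summing over $k$ and over the steps gives \eqref{eq:digits} with
\[
\eta^t=\sum_{\ell\le t}\big(\beta^{-k_\ell}x^{\ell,k_\ell}-v^\ell\big).
\]
The $\ell$th term has mean zero and entries of absolute value at most $\beta^{-k_\ell}\le\eps/(2\ell^2)$. Thus $\|\eta^t\|_\infty\le\eps\pi^2/12<\eps$. Finally, the whole input sequence of $B_k$ is $\calF_k$-measurable, and the randomness of $B_k$ is independent of $\calF_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eps}]
By Lemma~\ref{lem:digits}, $\EE[s^{t,k}\mid\calF_k]=0$ for all $k$. The sum in \eqref{eq:digits} has finitely many nonzero terms, so $\EE[s^t]=0$ and the method is ex-ante proportional.

Let $d_k=3s^{t,k}(S)$. This is an integer, and $|d_k|\le \kappa$ by \eqref{eq:safe}. Equation~\eqref{eq:digits} gives $s^t(S)=\sum_{k\ge1}3^{-k}d_k+\eta^t(S)$, and (a) follows.

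For (b), suppose that $s^t(S)\ge \kappa/2$. Then
\[
\sum_{k\ge1}3^{-k}(\kappa-d_k)=\frac \kappa2-s^t(S)+\eta^t(S)\le n\eps<3^{-L}.
\]
Each $\kappa-d_k$ is a nonnegative integer, so $d_1=\dots=d_L=\kappa$. Given $\calF_k$, the variable $\kappa+d_k$ is nonnegative with mean $\kappa>0$, so Markov's inequality gives $\PP[d_k=\kappa\mid\calF_k]\le1/2$. The variables $d_{k+1},d_{k+2},\dots$ are $\calF_k$-measurable. Conditioning on $\calF_1,\dots,\calF_L$ in turn yields $\PP[d_1=\dots=d_L=\kappa]\le2^{-L}$. The event $s^t(S)\le-\kappa/2$ is handled by passing to the complement of $S$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

For each finite vote sequence $h$, let $\Delta_h$ be the finite-dimensional simplex of laws on its feasible allocation sequences. A method is a point of $\prod_h\Delta_h$ that satisfies the consistency equations. The product is compact by Tychonoff's theorem. Each consistency equation involves two factors and defines a closed set, so the methods form a compact set. Let $M$ be a cluster point of $(M_j)_j$ in this set. For each $h$, the projection of $M$ to the metric space $\Delta_h$ is a cluster point of the projections of the $M_j$, and hence the limit of a subsequence.\qed

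\subsection{Proof of the Second Part of Theorem~\ref{thm:main}}\label{app:lower}

Choose $\theta\in(0,1)$ with $\theta k(n-k)/2>k(n-k)/2-\eps$. We build a vote sequence together with one outcome of positive probability. Let $s$ be the current surplus. As long as there are distinct parties $i,j$ whose gap $\gamma=s_i-s_j$ satisfies $|\gamma|\le\theta$, append the vote vector with $v_i=(1+\gamma)/2$, $v_j=(1-\gamma)/2$, and zeros elsewhere. Extend the outcome by any allocation of positive conditional probability. Since $s_i-v_i=s_j-v_j$, the two surpluses now differ by exactly one, and their sum is unchanged. Thus $\|s\|_2^2$ grows by $(1-\gamma^2)/2\ge(1-\theta^2)/2$.

At any time, order the parties so that $s_1\ge\dots\ge s_n$. As $s([n])=0$, we have
\[
s([k])=\frac1n\sum_{i\le k<j}(s_i-s_j).
\]
If the process stops, then $s_i-s_j\ge\theta(j-i)$ for all $i<j$. Since $\sum_{i\le k<j}(j-i)=nk(n-k)/2$, this gives $s([k])\ge\theta k(n-k)/2$. If it never stops, then $\|s\|_2\to\infty$, and so $s([k])\ge(s_1-s_n)/n\to\infty$. In both cases the required surplus is reached after finitely many steps, on an outcome of positive probability.\qed

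\section{Proofs Deferred from Section~\ref{sec:oblivious}}

\subsection{Proof of Lemma~\ref{lem:route}}\label{app:route}

We need a labeling whose divergence at $i$ is
\[
(d^1_i,d^2_i,d^3_i)=d^1_i\,(1,0,-1)+d^2_i\,(0,1,-1).
\]
A \emph{request} $(i,j,\rho)$, with $i\ne j$ and $\rho\in R$, asks for divergence $\rho$ at $i$ and $-\rho$ at $j$. Matching the positive units of $d^1$ with its negative units, and likewise for $d^2$, writes the target as a sum of at most $nm$ requests. Each party occurs in at most $2m$ of them.

Any cycle through $i$ and $j$ can \emph{serve} the request $(i,j,\rho)$. Indeed, $\tau_1+\tau_2+\tau_3=0$ implies that $\rho=\rho'+\rho''$ for some $\rho',\rho''\in R$, and we send $\rho'$ and $\rho''$ from $i$ to $j$ along the two sides of the cycle. A cycle that serves no request is labeled with divergence zero by sending $\tau_1$ around it.

Split the parties into $N=\lceil n/2\rceil\ge70m$ \emph{cells} of size two, with one singleton if $n$ is odd. The \emph{link} between two cells of size two is the $4$-cycle formed by the edges between them. The link between the singleton and another cell is the triangle that they span. Each link is a cycle through all parties of its two cells. If $n$ is odd, the links partition the edges of $K_n$. If $n$ is even, partition the cells into groups of three, four, or five. Label the clique $K_6$, $K_8$, or $K_{10}$ spanned by each group with divergence zero, by Lemma~\ref{lem:start}, and declare the links inside groups \emph{used}. In both cases the unused links partition the unlabeled edges, and each cell has at most four used links.

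We process the requests in turn. For a request $(i,j,\rho)$ with $i$ in cell $X$ and $j$ in cell $Y$, choose a \emph{relay} cell $Z\notin\{X,Y\}$ that has been a relay fewer than $4m$ times and whose links to $X$ and $Y$ are unused. If $X=Y$, the link $XZ$ serves the request. Otherwise pick $\ell\in Z$, and let $XZ$ serve $(i,\ell,\rho)$ and $ZY$ serve $(\ell,j,\rho)$. The links involved become used.

A relay always exists. At any time each cell has at most $4+4m+8m\le16m$ used links, counting the initial ones, those for its own requests, and those for its work as a relay. At most $nm/(4m)\le N/2$ cells have been a relay $4m$ times. Hence at most $N/2+32m+2<N$ cells are excluded. Once all requests are served, we label the remaining links with divergence zero.\qed

\subsection{Proof of Theorem~\ref{thm:oblivious}}\label{app:oblivious}

Write $\Lambda(T,\delta)=(\ln(nT/\delta))^{1/3}$. Since $n\ge3$, we have $\Lambda(T,\delta)>1$ and
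\begin{equation}\label{eq:Lambda}
\Lambda(T,2^{-k}\delta)\le(k+1)\,\Lambda(T,\delta)\qquad\text{for all }k\in\NN.
\end{equation}
Call a random sequence of vectors $(z^t)_t$ \emph{$C$-small} if $\PP[\max_{t\le T}\|z^t\|_\infty>C\Lambda(T,\delta)]\le\delta$ for all $T\in\NN$ and $\delta\in(0,1)$. Call a method $C$-small if its surplus is $C$-small on every instance for which it is defined. If a fixed set of at most $n$ edges arrives in each step, then Theorem~\ref{thm:lei} with $c=\ln(1/\delta)$ shows that the sequence of imbalance vectors is $300$-small.

\begin{claim}\label{claim:digits}
If $B$ is $C$-small, then $\Dig_{\beta,\eps}(B)$ is $(6C+1)$-small.
\end{claim}

\begin{proof}
Condition on $\calF_k$ and use the guarantee of $B_k$ with failure probability $2^{-k}\delta$. By a union bound and \eqref{eq:Lambda}, with probability at least $1-\delta$ we have $\|s^{t,k}\|_\infty\le(k+1)C\Lambda(T,\delta)$ for all $k$ and all $t\le T$. Now use \eqref{eq:digits}, $\sum_{k\ge1}2^{1-k}(k+1)=6$, and $\eps\le1$.
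\end{proof}

\begin{claim}\label{claim:runs}
There is an absolute constant $C_1\ge1$ and a randomized online procedure that, on every ternary instance, produces three runs of feasible allocations whose surpluses sum to zero at all times and whose concatenated surplus vectors are $C_1$-small.
\end{claim}

\begin{proof}
For votes in $\{0,\frac12\}^n$, pair up the parties with positive votes, orient the pairs by Theorem~\ref{thm:lei}, and give the seats to the heads of the edges. The surplus is half the imbalance, so this method $B'$ is $150$-small. By Claim~\ref{claim:digits}, $\Dig_{2,1}(B')$ is $901$-small. It provides the first run.

Let $w$ be the current ternary vote vector and let $a$ be the allocation of the first run. The vector $3w-a$ lies in $\{0,1,2\}^n$, vanishes wherever $w$ does, and has total $2w([n])$. A party with entry $2$ gets a seat in both remaining runs. The parties with entry $1$ are even in number. Pair them up and orient the pairs with an independent copy of the algorithm of Theorem~\ref{thm:lei}. Each head gets a seat in the second run and each tail in the third. Both allocations are feasible, and the three allocations sum to $3w$.

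Let $s$ be the surplus of the first run and let $I$ be the imbalance vector of the last orientation. The other two surpluses are $(I-s)/2$ and $(-I-s)/2$. Conditionally on the first run the edges are fixed, so $I$ is $300$-small. A union bound and \eqref{eq:Lambda} give the claim with $C_1=1802$.
\end{proof}

\begin{claim}\label{claim:safe}
For every $n\ge3$ there is a safe method that is $200C_1$-small.
\end{claim}

\begin{proof}
If $n<140$, the method of Lemma~\ref{lem:safe} suffices, because its surplus is at most $(n-1)/3$ in absolute value. Otherwise let $m=\lfloor n/140\rfloor$. We maintain three runs. They follow the runs of Claim~\ref{claim:runs} as long as all three surpluses have $\ell_\infty$-norm at most $m/3$. In the first step in which this would fail, we discard the proposed allocations. Lemma~\ref{lem:route}, applied to three times the surpluses before this step, gives an admissible list with these divergences. In this step and all later ones, the three runs are continued by Lemma~\ref{lem:update}. The method outputs one of the runs, chosen uniformly at the start and independently of everything else.

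The three surpluses always sum to zero, so the method is ex-ante proportional. Before the switch,
\[
3|s^t(S)|\le m\min\{|S|,n-|S|\}\le|S|(n-|S|),
\]
because $m\le n/2$. After the switch, $3s^t$ is the divergence of a flow, and \eqref{eq:cut} applies. Hence the method is safe.

Fix $T$ and $\delta$, and write $\Lambda=\Lambda(T,\delta)$. If $3C_1\Lambda\le m$, then with probability at least $1-\delta$ the runs of Claim~\ref{claim:runs} stay within $C_1\Lambda$ up to step $T$, and on this event no switch occurs by step $T$. If $3C_1\Lambda>m$, then $n<140(m+1)<560C_1\Lambda$, and safety gives $\|s^t\|_\infty<n/3<200C_1\Lambda$ ex post.
\end{proof}

Let $B$ be the method of Claim~\ref{claim:safe}, and put $C=1200C_1+1$. By Claim~\ref{claim:digits}, each $M_j=\Dig_{3,1/j}(B)$ is $C$-small. Let $M$ be the method that Lemma~\ref{lem:limit} yields for this sequence. The proof of the first part of Theorem~\ref{thm:main} applies to any safe method, so $M$ has the properties stated there. For a fixed instance and fixed $T$ and $\delta$, the event $\max_{t\le T}\|s^t\|_\infty>C\Lambda(T,\delta)$ is a fixed set of outcomes for $h=(v^1,\dots,v^T)$. It has probability at most $\delta$ under every $M_j$, and hence under $M$.\qed

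\end{document}
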